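# A trichotomy for testing symmetries of large quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown unitary on $\mathbb C^d$ either belongs to a given closed subgroup or is Haar random. We determine how many forward queries distinguish the two, with zero type-I error and type-II error $\delta$, when first $d\to\infty$ and then $\delta\to0$. For every sequence of subgroups not containing $\mathrm{SU}(d)$ along which the optimal errors converge, there are only three possibilities. The number of queries is at most four, or asymptotic to $\log(1/\delta)/[(\ell-1)\log\log(1/\delta)]$ for an integer $\ell\ge2$, or asymptotic to $\log(1/\delta)/\log\iota$ for a real $\iota\ge2$. We describe the groups in the last two classes and compute $\ell$ and $\iota$ from their structure. The largest limiting error after $n\ge4$ queries is exactly $2^{1-n}$. In every dimension, four queries test any finite group with error $O(d^{-c})$, for a universal $c>0$. Finite groups of order at most $e^{d^2}$ have the sample complexity of identity testing, up to a universal factor. The proofs use the classification of finite simple groups.

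**Introduction.**— Symmetry tests are most useful for systems too large for process tomography. Time-reversal symmetry, for example, can be detected with a number of coherent queries that does not grow with the system [1]. Dimension-independent testers are also known for other individual groups, including product and Clifford unitaries [2–4]. These examples raise a general question: which symmetries of a large system are cheap to detect, and how expensive can a symmetry be?

Subgroup hypothesis testing makes the question precise. Following Ref. [5], Hayashi, Chen, Zhu and Wang [6] expressed the optimal error through branching multiplicities and proved that parallel strategies attain it. They evaluated it for three qubit symmetries, and proposed arbitrary dimensions and the Clifford and Weyl–Heisenberg groups as further problems. Cao, Chen, Zhu and Wang [7] have since studied the resources needed by optimal tests and found the decay rate for the diagonal group at fixed $d$. For a general subgroup, however, the multiplicities are unknown.

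The closest result covering all subgroups is Larsen's conjecture, proved by Guralnick and Tiep [8,9]; see also Ref. [10]. It says that for $d\ge3$ a closed subgroup not containing $\mathrm{SU}(d)$ is never a unitary 4-design. Inserted in the formula of Ref. [6], it bounds the four-query error by $1/2$. It does not say when that error vanishes with $d$, or at what rate further queries reduce it.

In this paper, we answer both questions for all closed subgroups in the large-dimension limit. Four queries make the error vanish unless the group describes a bounded number of noninteracting particles in a bounded number of sectors. In that case the error decays exponentially or like an integer power of $1/n!$. We deduce the exact worst case over all symmetries, and we obtain bounds for finite groups that hold in every dimension.

**Subgroup testing in large dimension.**— Let $V=\mathbb C^d$ and let $H\le\mathrm U(d)$ be closed. Global phases are unobservable, so we include them in $H$ and count orders and indices modulo phases. Thus $H$ is *proper* if it does not contain $\mathrm{SU}(d)$, and *finite* if it is finite modulo phases.

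A test makes $n$ queries to $U$, without access to $U^\dagger$ or $\bar U$. It must accept every $U\in H$. Its type-II error is its acceptance probability for Haar-random $U$, and $\beta_n(H)$ denotes the minimum. Put $\rho_H=\mathbb E_{U\sim H}|U^{\otimes n}\rangle\!\rangle\langle\!\langle U^{\otimes n}|$. Theorems 1 and 2 of Ref. [6] state that, for parallel, adaptive and indefinite-causal-order strategies alike,

$$
\beta_n(H)=e^{-D_{\max}(\rho_H\|\rho_{\mathrm U(d)})}
=\min_\eta\frac{d_\eta}{\sum_\lambda d_\lambda n_{\eta,\lambda}} .\tag{1}
$$

Here $\lambda$ and $\eta$ run over the irreducible representations of $\mathrm U(d)$ and $H$ in $V^{\otimes n}$. Their dimensions are $d_\lambda$ and $d_\eta$, and $n_{\eta,\lambda}$ is the multiplicity of $\eta$ in $\lambda$. Allowing type-I error $\epsilon$ multiplies the optimum by $1-\epsilon$ [6], so we keep $\epsilon=0$.

A *family* is a sequence of proper closed subgroups $H_j\le\mathrm U(d_j)$, with $d_j\to\infty$, such that

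$$
b_n=\lim_{j\to\infty}\beta_n(H_j)
$$

exists for every $n$. Convergence can always be arranged by passing to a subsequence, and no relation between the $H_j$ is assumed. The sample complexity of the family is $n^*(\delta)=\min\{n:b_n\le\delta\}$. We usually omit the index $j$.

Write $\mathbb S_\lambda$ for the Schur functor of a partition $\lambda$. We call a family *few-particle* if

$$
V=\bigoplus_{a=1}^s\mathbb C^{m_a}\otimes W_a,\qquad
W_a=\bigotimes_{i=1}^r\mathbb S_{\lambda_{ai}}\mathbb C^{N_i},\tag{2}
$$

and the image $S$ of $\prod_i\mathrm{SU}(N_i)$ is a normal subgroup of $H$. The data $r,s,m_a,\lambda_{ai}$ are independent of $j$, the $W_a$ are inequivalent, and each factor acts nontrivially. We also require $N_i\to\infty$ and $\dim W_a/d\to p_a>0$. Sector $a$ then holds $|\lambda_{ai}|$ particles of species $i$. The *particle number* and the *index* are

$$
\ell=\max_a\sum_i|\lambda_{ai}|,\qquad \iota=\max_a\frac{m_a}{p_a}.\tag{3}
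$$

**Main Results.**— We first state the classification and discuss its meaning. We then give the worst case and the bounds in finite dimension. All proofs are in the Supplemental Material.

**Theorem 1 (Trichotomy).** *Every family satisfies exactly one of the following.*

*(I) $b_n=0$ for all $n\ge4$. Thus $n^*(\delta)\le4$ for every $\delta>0$.*

*(II) $b_n=(n!)^{1-\ell}e^{O(n)}$ for an integer $\ell\ge2$. Thus, as $\delta\to0$,*
$$n^*(\delta)\sim\frac{\log(1/\delta)}{(\ell-1)\log\log(1/\delta)} .$$

*(III) $\iota^{-n}\le b_n\le(n+1)^{O(1)}\iota^{-n}$ for a real $\iota\ge2$. Thus, as $\delta\to0$,*
$$n^*(\delta)\sim\frac{\log(1/\delta)}{\log\iota}.$$

*Case (I) fails if and only if some subsequence is few-particle. The parameters are then given by Eq. (3), and case (III) corresponds to $\ell=1$. Implied constants may depend on the family.*

*Four queries decide.* If the limiting error vanishes at any finite number of queries, it already vanishes at four. Three would not do, since the multiqubit Clifford groups are 3-designs [11] and belong to class (I).

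*The error counts particles.* Outside class (I), the ratio $\log(1/b_n)/(n\log n)$ converges to the integer $\ell-1$. No family has an error such as $(n!)^{-1/2}$, $e^{-\sqrt n}$ or $e^{-n^2}$.

*A Stein exponent for symmetries.* At fixed $d$, Eq. (1) permits only polynomial decay in $n$. After the limit $d\to\infty$, the exponent $\lim_n n^{-1}\log(1/b_n)$ always exists and lies in $[\log2,\infty]$. It is finite exactly in class (III).

The classification also lets us optimize over the symmetry.

**Theorem 2 (The hardest symmetry).** *Let the supremum run over proper closed subgroups of $\mathrm U(d)$. For fixed $n$,*

$$
\limsup_{d\to\infty}\ \sup_H\beta_n(H)=
\begin{cases}1,&n\le3,\\[2pt] 2^{1-n},&n\ge4.\end{cases}
$$

*For $n\ge4$, the value is attained by the groups that preserve or exchange two orthogonal subspaces of dimension $d/2$. Moreover, $\sup_H\beta_n(H)=2^{-(1+o(1))n}$ whenever $n\to\infty$ and $n/d\to0$.*

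The main obstacle to Theorem 1 is that a large finite group might imitate a continuous one. The next result excludes this quantitatively.

**Theorem 3 (Finite groups).** *There are universal constants $c,c_0,C>0$ and a universal integer $A$ such that every finite $H\le\mathrm U(d)$, $d\ge2$, satisfies*

$$\beta_4(H)\le Cd^{-c}.$$

*If $n\le c_0d^2$, or if $|H|\le e^{d^2}$ and $n$ is arbitrary, then also*

$$
\beta_{An}(H)\le\beta_n(\{I\})=\binom{n+d^2-1}{n}^{-1}\le\beta_n(H).\tag{4}
$$

*No approximate finite-group 4-designs.* The fourfold twirl of any finite group is at diamond distance at least $2-2Cd^{-c}$ from the Haar twirl. The theorem of Guralnick and Tiep says that this distance is nonzero. Theorem 3 shows that it tends to its maximum, uniformly over finite groups.

*Method.* We show that $V^{\otimes4}$ has an invariant subspace of dimension at most $d^{4-c}$. The test prepares a state in that subspace and checks that it stays there, without an ancilla. Finding a small constituent by restricting to a large subgroup is an idea of Refs. [9,12], and the use of root subgroups goes back to Ref. [13]. We pair opposite characters of a root subgroup and iterate down the rank, which gives a power saving for every representation.

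**Applications.**— We illustrate the three classes. The calculations are in Section III of the Supplemental Material.

**Clifford and Weyl–Heisenberg Testing.** For any number of qudits of prime dimension, both groups have order at most $e^{d^2}$. Put $L=\log(1/\delta)$, with $\delta\le1/2$. By Eq. (4), their sample complexity in dimension $d$ is

$$
\Theta\!\left(1+\frac{L}{\log(2d^2/L)}\right)\ \text{ if }L\le d^2,\qquad
\Theta\!\left(d^2\delta^{-1/(d^2-1)}\right)\ \text{ if }L\ge d^2,\tag{5}
$$

with universal constants. These groups lie in class (I). So do the diagonal and orthogonal groups, which have invariant lines in $V$ and $V^{\otimes2}$, respectively.

**Interaction Testing.** Fix $\ell\ge2$ and let $N\to\infty$. Product dynamics of $\ell$ systems of dimension $N$ have $b_n=(n!)^{1-\ell}$. Noninteracting dynamics of $\ell$ bosons or fermions in $N$ modes have $b_n=n!\,(\ell!)^n/(n\ell)!$. Both lie in class (II).

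**On-site Symmetry Testing.** Let a nontrivial finite group $F$ act on each site by the same unitary representation, with only its identity acting as a scalar. Let $H$ consist of all dynamics commuting with the joint action. As the number of sites grows, $b_n=|F|^{-n}$. This is class (III), and the error does not depend on whether $F$ is abelian.

**Concluding remarks.**— In large dimension, every known symmetry can be distinguished from Haar-random dynamics at a rate of at least one bit per query. Outside the few-particle families, four queries already give vanishing error.

These results concern query complexity against a Haar alternative. They do not provide efficient circuits, or soundness against every unitary far from $H$. We have not optimized the exponent $c$. Finding its best value, and finding a proof that avoids the classification of finite simple groups, are natural next problems.

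**References**

[1] D. Aharonov, J. Cotler and X.-L. Qi, Nat. Commun. **13**, 887 (2022).

[2] G. Wang, Phys. Rev. A **84**, 052328 (2011).

[3] A. W. Harrow and A. Montanaro, J. ACM **60**, 3 (2013).

[4] M. Hinsche, Z. Bao, P. van Dordrecht, J. Eisert, J. Briët and J. Helsen, *Clifford testing: algorithms and lower bounds*, STOC 2026.

[5] Y.-A. Chen, C. Zhu, K. He, Y. Liu and X. Wang, Phys. Rev. A **111**, 052406 (2025).

[6] M. Hayashi, Y.-A. Chen, C. Zhu and X. Wang, *Predicting symmetries of quantum dynamics with optimal samples*, arXiv:2502.01464; see also Phys. Rev. A **113**, L040402 (2026).

[7] Y. Cao, R. Chen, C. Zhu and X. Wang, arXiv:2609.38134.

[8] R. M. Guralnick and P. H. Tiep, Represent. Theory **9**, 138 (2005).

[9] R. M. Guralnick and P. H. Tiep, Invent. Math. **174**, 505 (2008).

[10] E. Bannai, G. Navarro, N. Rizo and P. H. Tiep, J. Math. Soc. Japan **72**, 909 (2020).

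[11] Z. Webb, Quantum Inf. Comput. **16**, 1379 (2016); H. Zhu, Phys. Rev. A **96**, 062336 (2017).

[12] K. Magaard, G. Malle and P. H. Tiep, Pacific J. Math. **202**, 379 (2002).

[13] V. Landazuri and G. M. Seitz, J. Algebra **32**, 418 (1974); G. M. Seitz and A. E. Zalesskii, J. Algebra **158**, 233 (1993).

[14] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[15] H. Zhu, R. Kueng, M. Grassl and D. Gross, arXiv:1609.08172; D. Gross, S. Nezami and M. Walter, Commun. Math. Phys. **385**, 1325 (2021).

[16] R. Gow, J. Algebra **71**, 583 (1981).

[17] C. W. Curtis, W. M. Kantor and G. M. Seitz, Trans. Amer. Math. Soc. **218**, 1 (1976); D. Gorenstein, R. Lyons and R. Solomon, *The Classification of the Finite Simple Groups, Number 3* (AMS, 1998).

[18] R. M. Guralnick, K. Magaard, J. Saxl and P. H. Tiep, J. Algebra **257**, 291 (2002).

[19] P. Gérardin, J. Algebra **46**, 54 (1977).

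[20] K. R. Parthasarathy, R. Ranga Rao and V. S. Varadarajan, Ann. of Math. **85**, 383 (1967).

---

# Supplemental Material

The proofs are arranged as follows.

- Sections I and II.A give notation and elementary estimates.
- Sections II.B and II.C find small invariant subspaces for finite groups and simple Lie groups.
- Sections II.D and II.E prove Theorem 1. Sections II.F and II.G prove Theorems 2 and 3.
- Section III treats the applications.

## I. Notations

For a partition $\lambda$, let $f_\lambda$ be the dimension of the corresponding symmetric-group representation, and let $h_\lambda=|\lambda|!/f_\lambda$ be its hook product. We write $\lambda'$ for the transpose and $n\lambda$ for $(n\lambda_1,n\lambda_2,\dots)$. The hook-content formula gives

$$
\dim\mathbb S_\lambda\mathbb C^N=\frac1{h_\lambda}\prod_{(i,k)\in\lambda}(N+k-i)
=\frac{N^{|\lambda|}}{h_\lambda}e^{O(|\lambda|^2/N)},\tag{S1}
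$$

where the last expression assumes $|\lambda|\le N/2$.

Let $M_\eta$ be the multiplicity of $\eta$ in $V^{\otimes n}$. Define

$$
\gamma_n(H)=\frac{n!}{d^n}\min_\eta\frac{d_\eta}{M_\eta},\qquad
\kappa(H,V)=\min_Y\frac{\dim Y}{d^4},
$$

where $Y$ runs over the nonzero $H$-invariant subspaces of $V^{\otimes4}$. The quantity $\kappa$ depends only on the projective action of $H$. We use it also for subgroups of $\mathrm{GL}(V)$.

## II. Detailed proofs of the main results

### A. Elementary estimates

**Lemma 1.**

*(a) If $n\le d/2$, then $\beta_n(H)=e^{O(n^2/d)}\gamma_n(H)$.*

*(b) If $K\le H$, then $\beta_n(K)\le\beta_n(H)\le[H:K]\,\beta_n(K)$.*

*(c) Let $n\le d$, and let $Y\subseteq V^{\otimes n}$ be nonzero and $H$-invariant. Prepare any state in $Y$, apply $U^{\otimes n}$, and accept if the output is found in $Y$. This test has zero type-I error and type-II error at most $\dim Y/\binom dn$.*

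*Proof.* For (a), substitute Eq. (S1) in Eq. (1) and use $M_\eta=\sum_\lambda f_\lambda n_{\eta,\lambda}$.

For (b), a test accepting $H$ also accepts $K$. The second inequality follows from $\rho_K\le[H:K]\rho_H$ and Eq. (1).

For (c), Schur–Weyl duality shows that the Haar twirl of a state has norm at most $1/\min_\lambda d_\lambda$. In a standard tableau the $k$th box has content at least $1-k$. Hence Eq. (S1) gives $d_\lambda\ge\binom dn$. ∎

**Lemma 2.**

*(a) If $K\le H$ has finite index and preserves $0\ne W\subseteq V$, then*
$$\kappa(H,V)\le[H:K]\,(\dim W/d)^4\,\kappa(K,W).$$

*(b) Suppose $H$ preserves $V=\bigotimes_iW_i$, possibly permuting the factors. Let $H_i$ be the projective group induced on $W_i$ by the stabilizer of that factor. Then $\kappa(H,V)\le\prod_i\kappa(H_i,W_i)$.*

*(c) If $d\ge2$, then $\kappa(H,V)\le5/16$.*

*Proof.* For (a), sum the translates of a $K$-invariant subspace. For (b), choose a smallest invariant subspace of $W_i^{\otimes4}$ for one factor in each orbit. Transport it to the other factors by $H$ and take the tensor product. For (c), use $\mathrm{Sym}^4V$. ∎

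**Lemma 3.** *Suppose a parallel $t$-query test for $H$ has zero type-I error and type-II error $\beta$. Suppose every single-query marginal of its input is at most $\tau I$. Then, for a universal $C_0$ and all $k\ge1$,*

$$\beta_{kt}(H)\le\left(\sqrt\beta+C_0t\sqrt{k\tau/d}\right)^{2k}.$$

*Proof.* Let $\psi$ purify the input and let $M$ be the accepting effect. Put $F(U)=\|M^{1/2}(U^{\otimes t}\otimes I)\psi\|$. Changing one query at a time shows that $F$ is $t\sqrt\tau$-Lipschitz in the Hilbert–Schmidt norm.

An $R$-Lipschitz function on $\mathrm U(d)$ exceeds its mean by $u$ with probability at most $e^{-du^2/(12R^2)}$ [14]. Integrating this tail gives $\|F\|_{2k}\le\mathbb EF+C_0t\sqrt{k\tau/d}$, and $\mathbb EF\le\sqrt\beta$. Now run the test $k$ times and accept only if all runs accept. The type-II error is $\mathbb EF^{2k}$. ∎

### B. Small invariant subspaces for finite groups

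**Proposition 4.** *There is a universal $c\in(0,1]$ such that $\kappa(H,V)\le d^{-c}$ whenever $H\le\mathrm{GL}(V)$ is finite modulo scalars.*

*Proof.* We include the scalars in $H$.

**Step 1: Reduction.** We use induction on $d$, the case $d=1$ being trivial. If $V$ has a proper invariant subspace of dimension $v$, Lemma 2(a) gives $\kappa\le(v/d)^4v^{-c}\le d^{-c}$. If $H$ transitively permutes $k\ge2$ direct summands of $V$, it gives $\kappa\le k^{-3}(d/k)^{-c}\le d^{-c}$. Lemma 2(b) handles tensor decomposable and tensor induced representations.

In all other cases, Proposition 2.8 and Lemma 2.5 of Ref. [9] give one of two alternatives.

1. $H$ normalizes $\mathbb C^\times E$, where $E$ is an irreducible extraspecial $p$-group of order $pd^2$.
2. $H$ has an irreducible finite quasisimple normal subgroup $T$, and $H/\mathbb C^\times$ embeds in $\mathrm{Aut}(\bar T)$, where $\bar T=T/Z(T)$.

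It suffices to prove $\kappa\le C'd^{-c'}$ in these cases for large $d$, with universal $C',c'>0$. Lemma 2(c) then covers the remaining $d\ge2$ once $c$ is small enough.

**Step 2: Extraspecial groups.** We use the stabilizer codes familiar from Ref. [15]. Choose integers $x_1,\dots,x_4$, not all divisible by $p$, with

$$\sum_i x_i=0,\qquad \sum_i x_i^2\equiv0\pmod{2p}.$$

For $p=2$, take $(1,1,-1,-1)$. For odd $p$, the Chevalley–Warning theorem gives a nonzero solution modulo $p$. Any integer lift with sum zero works.

Commutators in $\mathbb C^\times E$ are $p$th roots of unity, and $(gh)^x=g^xh^x[h,g]^{x(x-1)/2}$. Hence $g\mapsto\bigotimes_i g^{x_i}$ is a representation of $\mathbb C^\times E/\mathbb C^\times$, a group of order $d^2$. Its character vanishes off the identity, because nonscalar elements of $E$ are traceless. Its fixed space therefore has dimension $d^2$. This space is $H$-invariant, so $\kappa\le d^{-2}$.

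**Step 3: Three direct cases.** In the second alternative, $|\bar T|\ge d^2$. For large $d$, the classification of finite simple groups and their Schur multipliers shows that $T$ is a central quotient of the double cover of $A_N$, or of a simply connected group $G$ of Lie type over $\mathbb F_q$.

*Alternating groups.* Let $K$ be the preimage of $A_{N-2}$ in $T$, and let $\chi$ be the character of $V$. Every element of $A_{N-2}$ is conjugate to its inverse in $A_N$. Thus $\overline{\chi(g)}=\pm\chi(g)$, and so $\chi(g)^4\ge0$, for $g\in K$. It follows that $K$ fixes a nonzero vector of $V^{\otimes4}$. Since $d\ge N-1$, Lemma 2(a) gives $\kappa\le2N(N-1)/d^4\le4d^{-2}$.

*Symplectic groups with $q$ even.* Every element is conjugate to its inverse [16], so $V$ is self-dual under $T$. The $T$-fixed line in $V^{\otimes2}$ is $H$-invariant, giving $\kappa=d^{-4}$.

*Type $A_1$, and exceptional types other than $E_8$.* The degree bounds of Ref. [13] and the group orders give $d=\Omega(q^x)$ and $|\mathrm{Aut}\,\bar T|=O(q^y\log q)$, with the following exponents.

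| Type | $A_1$ | ${}^2B_2$ | ${}^2G_2$ | $G_2$ | ${}^3D_4$ | ${}^2F_4$ | $F_4$ | $E_6,{}^2E_6$ | $E_7$ |
|---|---|---|---|---|---|---|---|---|---|
| $x$ | 1 | 3/2 | 2 | 3 | 5 | 11/2 | 8 | 11 | 17 |
| $y$ | 3 | 5 | 7 | 14 | 28 | 26 | 52 | 78 | 133 |

In every column $y/x<7.9$. An irreducible $H$-submodule of $V^{\otimes4}$ has dimension at most $|\mathrm{Aut}\,\bar T|^{1/2}$. Hence $\kappa=O(d^{-1/20})$.

**Step 4: Pairing root characters.** The remaining groups are listed below, together with a parameter $w$.

| $G$ | Range | $w$ |
|---|---|---|
| $\mathrm{SL}_N(q)$, $\mathrm{SU}_N(q)$ | $N\ge3$ | $q^{N-2}$ |
| $\mathrm{Sp}_N(q)$ | $N\ge4$, $q$ odd | $q^{N/2-1}$ |
| $\mathrm{Spin}^{(\pm)}_N(q)$ | $N\ge7$, $q$ odd if $N$ is odd | $q^{N-4}$ |
| $E_8(q)$ | | $q^{28}$ |

Let $Z\cong\mathbb F_q$ be a long root subgroup, $P$ its parabolic normalizer, and $Q$ the unipotent radical of $P$. We use the following facts; the first three are standard [13,17].

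- **(F1)** $|Q|=qw^2$, and the commutator is a nondegenerate symplectic form on the $\mathbb F_q$-space $Q/Z$. Each nontrivial character $\psi$ of $Z$ therefore lies under a unique irreducible representation $\omega_\psi$ of $Q$, of dimension $w$.
- **(F2)** The conjugates of $Z$ generate $G$ and are permuted by its automorphisms. Their number is $[G:P]\le240qw^2$. For classical groups, this follows by counting incident point–hyperplane pairs, isotropic points, or totally singular lines. For $E_8$, there are 240 Bruhat cells, each of size at most $q^{57}$.
- **(F3)** $P$ is transitive on the nontrivial characters of $Z$, except in the symplectic case. There the two orbits correspond to squares and nonsquares.
- **(F4)** A nontrivial irreducible representation of $\mathrm{Sp}_N(q)$, with $N\ge4$ and $q$ odd, in which only one of these orbits occurs is a Weil representation [18]. Its dimension is $(q^{N/2}\pm1)/2$.

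Suppose first that $V$ contains a pair of nontrivial characters $\psi,\bar\psi$ of $Z$. Let $V_*=\bigoplus_{\psi\ne1}\omega_\psi^{\oplus k_\psi}$ be the sum of the nontrivial eigenspaces of $Z$. Let $Y$ be the space of $Q$-fixed vectors in $V_*\otimes V_*$. Then

$$0<\dim Y=\sum_{\psi\ne1}k_\psi k_{\bar\psi}\le(d/w)^2 .$$

The normalizer of $Z$ in $H$ also normalizes $Q$, so it preserves $Y\otimes Y$. By (F2) and Lemma 2(a),

$$\kappa(H,V)\le240qw^2\cdot w^{-4}\le240/w.\tag{S2}$$

Suppose next that there is no such pair. By (F2)–(F4), $G=\mathrm{Sp}_{2k}(q)$ with $k\ge2$ and $q\equiv3\pmod4$, and $V$ is a Weil representation. Thus $V$ consists of the even or the odd functions on $\mathbb F_q^k$. The action is generated by linear substitutions times signs, quadratic phases, and the unitary Fourier transform times a fourth root of unity [19].

Choose $x,y\in\mathbb F_q$ with $1+x^2+y^2=0$. The plane $\Lambda\subset\mathbb F_q^4$ spanned by $(1,0,x,y)$ and $(0,1,-y,x)$ satisfies $\Lambda=\Lambda^\perp$. The indicator of $\mathbb F_q^k\otimes\Lambda$ is therefore fixed by the fourth tensor power of every generator.

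Its projection to $V^{\otimes4}$ is a signed average over the 16 coordinate sign changes of $\mathbb F_q^4$. Evaluate this average at a rank-two tensor in $\mathbb F_q^k\otimes\Lambda$. Only sign changes preserving $\Lambda$ contribute. One other than $\pm I$ would split $\Lambda$ between coordinate subspaces of dimensions $(1,3)$ or $(2,2)$. This is impossible, because coordinate lines and planes are anisotropic and a nondegenerate three-space has no totally isotropic plane.

The value is therefore $2/16$, so $T$ fixes a nonzero vector in $V^{\otimes4}$. Hence $\kappa\le|\mathrm{Out}\,\bar T|/d^4\le d^{-3}$, which settles this case.

**Step 5: Iteration.** The bound (S2) does not suffice when $d$ is much larger than any fixed power of $w$. Let $G$ be a classical group from Step 4, and let $V_1,V_2$ be nonzero $G$-modules of dimensions $d_1,d_2$. Let $\nu(G;V_1,V_2)$ be the smallest dimension of a nonzero submodule of $(V_1\otimes V_2)^{\otimes2}$, divided by $(d_1d_2)^2$. We claim that

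$$\nu(G;V_1,V_2)\le\left(\frac{q^{52N}}{\min(d_1,d_2)}\right)^{1/2}.\tag{S3}$$

We will twice use the following observation. If $0<d_i'\le d_i$ and $\theta=d_1'd_2'/(d_1d_2)$, then

$$\min(d_1',d_2')\ge\theta\min(d_1,d_2).\tag{S4}$$

Passing to submodules $V_i'$ gives $\nu(G;V_1,V_2)\le\theta^2\nu(G;V_1',V_2')$. By Eq. (S4), it is enough to prove the claim for irreducible modules.

We use induction on $N$. If $N\le52$, then $d_i\le|G|^{1/2}\le q^{52N}$, so the right side of Eq. (S3) is at least one. The same holds if either module is trivial or is a symplectic Weil representation. In all other cases, (F2)–(F4) show that both modules contain every nontrivial character of $Z$.

Let $G'\le P$ be the standard subgroup of the same type in dimension $N-2$, or $N-4$ for spin groups. It centralizes $Z$, and $[P:G'Q]\le q^4$. Since $w\ge q^{N/4}$ and $N>52$,

$$[G:G'Q]\le240q^5w^2\le w^3 .$$

Fix a nontrivial $\psi$. The Schur multiplier of $G'$ is trivial in this range, so $\omega_\psi$ extends to $Q\rtimes G'$. The spaces

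$$V_1'=\mathrm{Hom}_Q(\omega_\psi,V_1),\qquad V_2'=\mathrm{Hom}_Q(\omega_\psi^*,V_2)$$

are nonzero $G'$-modules, and for them $\theta\le w^{-2}$. The invariant line in $\omega_\psi\otimes\omega_\psi^*$ embeds $V_1'\otimes V_2'$ in $V_1\otimes V_2$ as a $G'Q$-submodule on which $Q$ acts trivially. Summing translates, and using induction and Eq. (S4), gives

$$
\nu(G;V_1,V_2)\le w^3\theta^2\,\nu(G';V_1',V_2')
\le w^3\theta^{3/2}\left(\frac{q^{52N}}{\min(d_1,d_2)}\right)^{1/2}.
$$

Since $w^3\theta^{3/2}\le1$, the claim follows.

Now take $V_1=V_2=V$. We have $|\mathrm{Out}\,\bar T|\le24N\log_2q$ and $q^N\le w^4$. Lemma 2(a) therefore gives

$$\kappa(H,V)\le w^Bd^{-1/2}$$

for a universal $B\ge3$. This also holds for $E_8$, where $d\le q^{124}\le w^5$. A weighted geometric mean with Eq. (S2) yields $\kappa\le240\,d^{-1/(2B+2)}$. ∎

### C. Simple Lie groups

**Lemma 5.** *For every $\zeta>0$ there is a $B$ with the following property. Let $G$ be a compact simply connected simple group, and let $W$ be irreducible with $\kappa(G,W)\ge\zeta$. Then either $\dim W\le B$, or $G=\mathrm{SU}(N)$ and the highest weight is represented by integers $\lambda_1\ge\dots\ge\lambda_N$ with $\|\lambda\|_1\le B$.*

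*Proof.* Here "bounded" means bounded in terms of $\zeta$. Let $\varrho$ be the half-sum of the positive roots, and put

$$y_\alpha=\frac{\langle\lambda,\alpha^\vee\rangle}{\langle\lambda+\varrho,\alpha^\vee\rangle}.$$

The representation $W_{2\lambda}$ of highest weight $2\lambda$ occurs in $W^{\otimes2}$. Weyl's dimension formula gives

$$\sqrt\zeta\le\frac{\dim W_{2\lambda}}{(\dim W)^2}=\prod_{\alpha>0}(1-y_\alpha^2).$$

Thus $\sum_\alpha y_\alpha^2$ is bounded, and every $y_\alpha$ is bounded away from one. Applied to simple roots, these facts bound the sum of the Dynkin labels. If the rank is bounded, so is $\dim W$. If $W$ is self-dual, then $\kappa=(\dim W)^{-4}$, and again $\dim W$ is bounded. Only types $A$ and $D$ of large rank remain.

In type $D_r$, a representation that is not self-dual has a nonzero label at a spin node. For each $h<r$, at least $h/2$ positive roots of height $h$ involve that node. Up to a diagram symmetry, they are the roots $e_i+e_j$ with $2r-i-j=h$. Each has $y_\alpha\ge1/(h+1)$. Hence $\sum_{h<r}h/(h+1)^2$ is bounded, and so is $r$.

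In type $A_{N-1}$, suppose the label at node $k$ is nonzero. For each $h\le\min(k,N-k)$, exactly $h$ positive roots of height $h$ involve that node. The same argument bounds $\min(k,N-k)$. The $k$th fundamental weight has an integer representative of norm $\min(k,N-k)$, so $\lambda$ has one of bounded norm. ∎

### D. Structure of families with $b_4>0$

**Proposition 6.** *A family with $b_4>0$ has a few-particle subsequence.*

*Proof.* Lemma 1(c) gives $\kappa(H,V)\ge\zeta>0$ for large $j$. Let $H^\circ$ be the identity component of $H$.

**Step 1: Constituents of $H^\circ$.** Take an irreducible $H$-submodule of $V$. Decompose it into the largest possible number $k$ of summands permuted by $H$. Let $X$ be one summand and $K$ its stabilizer. Then $K$ has index $k$, contains $H^\circ$, and acts irreducibly and primitively on $X$. By Lemma 2(a),

$$\zeta\le k(\dim X/d)^4\kappa(K,X)\le k^{-3}\kappa(K,X).$$

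Therefore $k$ is bounded, $\dim X=\Omega(d)$, and $\kappa(K,X)\ge\zeta$.

By Clifford's theorem, $X$ is isotypic for $H^\circ$. Hence

$$X=R\otimes X_1\otimes\dots\otimes X_t,$$

where $R$ is the multiplicity space and the $X_i$ are irreducible representations of the simple factors $G_i$ of $H^\circ$ that act nontrivially. The group $K$ preserves this factorization, possibly permuting the $X_i$.

Its projective action on $R$ factors through the finite group $K/H^\circ$. The group induced on $X_i$ contains the image of $G_i$ with index at most $|\mathrm{Out}\,G_i|\le6$. Lemma 2 and Proposition 4 give

$$\zeta\le(\dim R)^{-c}\prod_{i=1}^t\min\left\{\tfrac5{16},\,6\kappa(G_i,X_i)\right\}.$$

So $\dim R$ and $t$ are bounded, and Lemma 5 applies to each $X_i$. In particular, every irreducible $H^\circ$-constituent of $V$ has dimension $\Omega(d)$. There are boundedly many such constituents, each involving boundedly many simple factors. Thus $H^\circ$ has boundedly many simple factors.

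**Step 2: The growing factors.** Pass to a subsequence on which the number of simple factors is constant, and each has either bounded or diverging dimension. The product $S$ of the growing factors is normal in $H$ for large $j$.

By Lemma 5, each growing factor is a quotient of some $\mathrm{SU}(N_i)$ and acts with highest weights of bounded norm. The other factors act through irreducible representations of bounded dimension. Every irreducible $S$-constituent of $V$ therefore has dimension $\Omega(d)$.

On a further subsequence, the multiplicities and the nonzero entries of the highest weights are constant, and the relative dimensions converge. This gives Eq. (2), except that the weights $\lambda_{ai}$ might have negative entries.

The centralizer of $S$ is $\prod_a\mathrm U(m_a)$. Put $\tilde S=S\cdot\prod_a\mathrm U(m_a)$. The quotient $H/(H\cap\tilde S)$ embeds in the outer automorphism group of the Lie algebra of $S$. Consequently,

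$$[H:H\cap\tilde S]\le2^rr!.\tag{S5}$$

**Step 3: Excluding mixed signs.** By Weyl's formula, a weight $\lambda$ with fixed nonzero entries defines a representation of dimension $\Theta(N^{\|\lambda\|_1})$. Suppose that, for some $i$, the weight $\lambda=\lambda_{ai}$ has a positive entry and $\sigma=\lambda_{a'i}$ has a negative entry. We allow $a=a'$.

Their tensor product contains the irreducible representation with extreme weight $\lambda+w_0\sigma$, where $w_0$ reverses the coordinates [20]. The first coordinates have opposite signs, so

$$\|\lambda+w_0\sigma\|_1\le\|\lambda\|_1+\|\sigma\|_1-2 .$$

Tensor this component with all the other factors of sectors $a$ and $a'$. The result is an $\tilde S$-invariant subspace of $V^{\otimes2}$ of dimension $O(d^2/N_i^2)$. Its tensor square, Eq. (S5) and Lemma 2(a) imply $\kappa(H,V)\to0$, a contradiction.

For each $i$, all nonzero entries therefore have the same sign. Reparametrizing $\mathrm{SU}(N_i)$ by complex conjugation where necessary makes every $\lambda_{ai}$ a partition. ∎

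### E. Proof of Theorem 1

Queries can be discarded, so $b_4=0$ implies (I). By Proposition 6, it remains to compute the errors of a few-particle family. Equation (S5) holds for any such family, and Lemma 1(b) gives

$$\beta_n(S)\le\beta_n(H)\le2^rr!\,\beta_n(\tilde S).\tag{S6}$$

We fix $n$ and let $j\to\infty$. By Lemma 1(a), we may replace $\beta_n$ with $\gamma_n$.

*Lower bound.* An irreducible $S$-constituent of $V^{\otimes n}$ has the form $\eta=\bigotimes_i\mathbb S_{\eta_i}\mathbb C^{N_i}$. Put $k_i=|\eta_i|$, so that $\sum_ik_i\le n\ell$. For large $j$, any product $W_{a_1}\otimes\dots\otimes W_{a_n}$ containing $\eta$ embeds in $\bigotimes_i(\mathbb C^{N_i})^{\otimes k_i}$. It follows that

$$
M_\eta\le\Big(\sum_am_a\Big)^n\prod_if_{\eta_i},\qquad
\prod_iN_i^{k_i}\ge\big(\min_ap_a+o(1)\big)^nd^n .
$$

Also $d_\eta\sim\prod_if_{\eta_i}N_i^{k_i}/k_i!$, and $\prod_ik_i!\le(n\ell)!\le\ell^{n\ell}(n!)^\ell$. Hence

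$$b_n\ge(n!)^{1-\ell}\left(\frac{\min_ap_a}{\ell^\ell\sum_am_a}\right)^n>0 .$$

In particular, a few-particle family is never in class (I).

*Upper bound.* Choose a sector $a$ with $\ell$ particles. The space

$$Y=(\mathbb C^{m_a})^{\otimes n}\otimes\bigotimes_i\mathbb S_{n\lambda_{ai}}\mathbb C^{N_i}\subseteq V^{\otimes n}$$

is $\tilde S$-invariant. Each hook length is at least the arm length plus one, so $h_{n\lambda}\ge\prod_k(n\lambda_k)!\ge(n!)^{|\lambda|}$. Therefore

$$
\lim\frac{\dim Y}{d^n}=(m_ap_a)^n\prod_i\frac{h_{\lambda_{ai}}^n}{h_{n\lambda_{ai}}}\le\frac{(\ell!)^n}{(n!)^\ell}.
$$

Lemma 1(c) and Eq. (S6) give $b_n\le2^rr!\,(\ell!)^n(n!)^{1-\ell}$. This proves (II) when $\ell\ge2$.

*The case $\ell=1$.* After relabeling, $r=s$ and $W_a=\mathbb C^{N_a}$. Now $\sum_ak_a=n$ and $M_\eta=n!\prod_am_a^{k_a}/h_{\eta_a}$. Equation (S1) yields

$$
\frac{n!\,d_\eta}{d^nM_\eta}\longrightarrow\prod_a\left(\frac{p_a}{m_a}\right)^{k_a},
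\qquad\text{so}\qquad\gamma_n(S)\longrightarrow\iota^{-n}.\tag{S7}
$$

For the upper bound, choose $a$ attaining $\iota$. Write $m=m_a$, and put $D_\sigma=\dim\mathbb S_\sigma\mathbb C^m$ for partitions $\sigma$ of $n$ with at most $m$ rows. The irreducible $\tilde S$-module $\mathbb S_\sigma\mathbb C^m\otimes\mathrm{Sym}^nW_a$ occurs at least $f_\sigma$ times. Thus

$$
\limsup\gamma_n(\tilde S)\le p_a^n\min_\sigma\frac{D_\sigma}{f_\sigma}
\le p_a^n\frac{\sum_\sigma D_\sigma^2}{\sum_\sigma D_\sigma f_\sigma}
=\iota^{-n}\binom{n+m^2-1}{n}.\tag{S8}
$$

Finally, $\sum_am_a^2\le\iota\sum_am_ap_a=\iota$. If $\sum_am_a^2=1$, then $S=\mathrm{SU}(d)$, which is excluded. Hence $\iota\ge2$, proving (III).

The three decay laws are mutually exclusive. Inverting them, with Stirling's formula in case (II), gives the stated sample complexities. ∎

### F. Proof of Theorem 2

For $n\le3$, the multiqubit Clifford group has $\rho_H=\rho_{\mathrm U(d)}$ [11], so $\beta_n=1$. For the upper bound when $n\ge4$, Theorem 1 reduces us to proving $b_n\le2^{1-n}$ for few-particle families. There are four cases.

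*Several sectors.* Suppose $s\ge2$. The group $H$ permutes the sectors $V_a=\mathbb C^{m_a}\otimes W_a$. Choose one with $x=m_ap_a\le1/2$. Its orbit $O$ has at most $1/x$ members for large $j$. Lemma 1(c), applied to $\bigoplus_{a'\in O}\mathrm{Sym}^nV_{a'}$, gives $b_n\le x^{n-1}\le2^{1-n}$.

*One sector with multiplicity $m\ge2$.* Here $H\le\mathrm U(m)\otimes\mathrm U(W_1)$. Apply the first inequality of Eq. (S8) to this larger group:

$$
b_n\le m^{-n}\min_\sigma\frac{D_\sigma}{f_\sigma}
\le m^{-n}\frac{\sum_\sigma D_\sigma f_\sigma}{\sum_\sigma f_\sigma^2}
=\frac1{\sum_\sigma f_\sigma^2}.
$$

The partitions with at most two rows contribute the $n$th Catalan number to the denominator. This is at least $2^{n-1}$.

*One sector, $m=1$, and several species.* The tensor product of the $n$th symmetric powers of the $r$ factors of $W_1$ is $H$-invariant. Hence $b_n\le(n!)^{1-r}\le2^{1-n}$.

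*One sector, $m=1$, and one species.* Now $V=\mathbb S_\lambda\mathbb C^N$ with $|\lambda|\ge2$. For large $N$ it is not self-dual, so $H$ equals $S$ up to phases. Both $\mathbb S_{n\lambda}\mathbb C^N$ and $\mathbb S_{(n\lambda')'}\mathbb C^N$ occur in $V^{\otimes n}$, since Littlewood–Richardson coefficients are invariant under transposition. Therefore

$$b_n\le\min\{g_n(\lambda),g_n(\lambda')\},\qquad g_n(\lambda)=\frac{n!\,h_\lambda^n}{h_{n\lambda}} .$$

By Weyl's formula,

$$
g_n(\lambda)=n!\lim_{N\to\infty}\prod_{i<k\le N}\frac{1+nx_{ik}}{(1+x_{ik})^n},\qquad
x_{ik}=\frac{\lambda_i-\lambda_k}{k-i}.
$$

Each factor is nonincreasing in $x_{ik}$, so adding a column to $\lambda$ cannot increase $g_n$. Also

$$\frac{g_n(1^{k+1})}{g_n(1^k)}=\frac{(k+1)^nk!}{(n+k)!}\le1 .$$

Up to transposition, $\lambda$ has a column of length at least three or is one of $(2)$, $(2,1)$ and $(2,2)$. It thus suffices to check four shapes. Each has $g_1=1$, and the hook formula gives the following ratios.

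| $\lambda$ | $g_{n+1}(\lambda)/g_n(\lambda)$ |
|---|---|
| $(2)$ | $1/(2n+1)$ |
| $(1,1,1)$ | $6/[(n+2)(n+3)]$ |
| $(2,1)$ | $3(n+2)/[2(n+1)^2(2n+3)]$ |
| $(2,2)$ | $3/[(n+1)(2n+1)(2n+3)]$ |

All are at most $1/2$ for $n\ge1$. This completes the upper bound.

*Attainment.* Let $K=\mathrm U(d/2)\times\mathrm U(d/2)$, and let $H$ be its extension by the block exchange. The character $\chi$ of $V$ vanishes on $H\setminus K$. For an irreducible representation $\eta$ of $H$ in $V^{\otimes n}$,

$$M_\eta=\tfrac12\int_K\chi^n\,\overline{\chi_\eta}=\tfrac12\sum_\xi M_\xi,\qquad d_\eta=\sum_\xi d_\xi,$$

where $\xi$ runs over the constituents of $\eta|_K$. Hence $\gamma_n(H)\ge2\gamma_n(K)$. The right side tends to $2^{1-n}$ by Eq. (S7).

*Growing $n$.* Fix $t\ge4$ and apply Lemma 3 with $\tau=1$. If $n\to\infty$ and $n/d\to0$, then

$$\sup_H\beta_n(H)\le\big(2^{(1-t)/2}+o(1)\big)^{2\lfloor n/t\rfloor}.$$

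Since $t$ is arbitrary, this is at most $2^{-(1-o(1))n}$. Conversely, take $H=\mathrm U(\lfloor d/2\rfloor)\times\mathrm U(\lceil d/2\rceil)$. Keeping the error factors of Eq. (S1) in the calculation of Eq. (S7) gives $\beta_n(H)=2^{-n}e^{O(n^2/d)}$. ∎

### G. Proof of Theorem 3

Proposition 4 and Lemma 1(c) give $\beta_4(H)\le Cd^{-c}$, with $d<4$ absorbed in $C$. Equation (1) and the Cauchy identity give

$$\beta_n(\{I\})^{-1}=\sum_\lambda d_\lambda^2=\binom{n+d^2-1}{n}.$$

The last inequality of Eq. (4) is Lemma 1(b). It remains to prove the first.

Decompose $V=\bigoplus_iV_i$ orthogonally into irreducible $H$-modules. By Proposition 4, there are invariant subspaces $Y_i\subseteq V_i^{\otimes4}$ with $\dim Y_i\le d^{4-c}$. Choose and record $i$ with probability $\dim V_i/d$. Then run the test of Lemma 1(c) on the maximally mixed state of $Y_i$.

This test has type-II error at most $Cd^{-c}$. By Schur's lemma, each single-query marginal is maximally mixed on $V_i$ conditional on $i$, and so equals $I/d$ overall. Lemma 3 with $\tau=1/d$ gives, for $1\le k\le d^2$,

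$$
\beta_{4k}(H)\le\left(\sqrt C\,d^{-c/2}+\frac{4C_0\sqrt k}{d}\right)^{2k}\le\left(\frac{C_1k}{d^2}\right)^{ck/2}.
$$

The last step uses that both $d^{-c/2}$ and $\sqrt k/d$ are at most $(k/d^2)^{c/4}$.

Put $a=\lceil4/c\rceil$ and $x=n/d^2$. If $x\le c_0$, for a sufficiently small universal $c_0$, then

$$\beta_{4an}(H)\le(C_1ax)^{2n}\le\left(\frac{x}{2e}\right)^n\le\binom{n+d^2-1}{n}^{-1}.$$

If instead $n>c_0d^2$ and $|H|\le e^{d^2}$, Lemma 1(b) gives

$$
\frac{\beta_{An}(H)}{\beta_n(\{I\})}\le|H|\prod_{i=1}^{d^2-1}\frac{n+i}{An+i}
\le e^{d^2}\left(\frac{1+1/c_0}{A}\right)^{d^2-1}.
$$

Any integer $A\ge\max\{4a,\,e^2(1+1/c_0)\}$ works in both cases. ∎

## III. Applications via case study

### A. Clifford and Weyl–Heisenberg groups

For $d=p^k$, the Clifford group has order $d^2|\mathrm{Sp}_{2k}(p)|\le d^{2k+3}\le e^{d^2}$. It contains the Weyl–Heisenberg group. By Theorem 3, both sample complexities are within a factor $A$ of the least $n$ with $\binom{n+D}{n}\ge1/\delta$, where $D=d^2-1$.

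For $n\le D$, the logarithm of this binomial coefficient is $\Theta(n\log(2D/n))$. For $n\ge D$, the coefficient lies between $(n/D)^D$ and $(2en/D)^D$. Inverting these estimates gives Eq. (5).

### B. Noninteracting particles

For product unitaries on $(\mathbb C^N)^{\otimes\ell}$, each constituent of $V^{\otimes n}$ is indexed by $\ell$ partitions $\eta_i$ of $n$. It has $M_\eta=\prod_if_{\eta_i}$ and $d_\eta\sim d^nM_\eta/(n!)^\ell$. Hence $b_n=(n!)^{1-\ell}$.

For $\ell$ bosons or fermions, $d\sim N^\ell/\ell!$. Each constituent is indexed by a partition $\eta$ of $n\ell$, with $M_\eta\le f_\eta$ and $d_\eta\sim f_\eta N^{n\ell}/(n\ell)!$. The multiplicity bound is attained by the single row for bosons and by the single column for fermions. Hence $b_n=n!\,(\ell!)^n/(n\ell)!$.

### C. On-site symmetries

Decompose $V=\bigoplus_a\mathbb C^{m_a}\otimes\mathbb C^{N_a}$ under $F$, where the $m_a$ are the dimensions of its irreducible representations. Then $H=\prod_a\mathrm U(N_a)$.

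The normalized trace of each nonidentity element of $F$ tends to zero as the number of sites grows. Character orthogonality therefore gives $p_a=m_a/|F|$. The calculation of Eq. (S7) applies to $H$ and yields $b_n=|F|^{-n}$.
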